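# Fast compression of transition moment matrices under metastability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khoo, Wang and Yang approximate the two-cluster transition moment matrix of a reversible local Markov process on $d$ sites by a low-rank matrix with sparse-plus-rank-one factors. Their error bound needs a spectral gap, grows with $d$, contains an inverse singular value, and requires a long lag time. We remove these four restrictions. Suppose that at most $r$ relaxation rates lie below $\gamma$, however small they are. Then every column is sparse plus rank $r$ up to an error $\mathcal O(e^{-c\sqrt\gamma\,\delta})$, where $\delta$ is the bandwidth, and the exponent $\sqrt\gamma\,\delta$ is optimal. This gives a dimension-free bound for the original format. We then construct a representation that has this accuracy in every entry at every lag time, with storage linear in $d$. It is computed from trajectories, and the bound includes the Monte Carlo error. The results cover jump processes and Langevin dynamics on any graph of bounded degree.

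## 1. Introduction

Galerkin methods describe a Markov process through the time-lagged moments of finitely many observables, which can be estimated from short trajectories [17]. For a system with $d$ sites, Khoo, Wang and Yang [11] use all products of two univariate functions, with $n$ functions per site. The resulting transition moment matrix $M$ has $(dn)^4$ entries. They compress it as $CUC^T$, where each of the $r$ columns of $C$ is a sparse vector plus a vectorized rank-one matrix. For a reversible finite-state process on a chain with interaction range $\kappa$, their main result [11, Theorem 6.2.1] states that, for a large enough bandwidth $\delta$,

$$
\frac{\|M-CUC^T\|_2}{\|M\|_2}\le \frac{\mathcal C_0^2(dn)^2(1+4\sqrt r\,dn)\,e^{-\lambda_rt}}{\sigma_1(M)}+\frac{6\,\mathcal C_2(dn)^2r\sqrt{d(d-\delta)}\;e^{-\frac{\lambda_1\delta}{v+\lambda_1\kappa}}}{\sigma_{r+1}(M)}. \tag{1}
$$

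Here $t$ is the lag time and $0=\lambda_0<\lambda_1\le\cdots$ are the relaxation rates. The constant $v$ exceeds the total jump rate of the system, which is typically of order $d$. In that case the last exponent stays bounded for all $\delta\le d$. Even with a better $v$, the decay is governed by $\lambda_1$, which is tiny in rare-event problems. Moreover, a rapidly decaying spectrum helps the first term but harms the second.

The closest later work is by Khoo, Li, Wang and Yang [10]. They keep only connected clusters, analyze sparse-plus-rank-one compression, and obtain propagation guarantees uniform in system size. Their theory concerns binary spins with a spectral gap. In many-body physics, Hastings [8] showed that two-point correlations decay up to a contribution from nearly degenerate low-lying states; see [1] for a quantum version that allows split levels. Gosset and Huang [6] proved that the correlation length of a frustration-free Hamiltonian is at most of order $\mathrm{gap}^{-1/2}$, where the gap lies above an exactly degenerate ground space. These results treat two observables and assume a separated part of the spectrum. To compress $M$, one must handle several distant clusters at two times.

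### 1.1. Our contribution

Our only spectral assumption is a lower bound $\lambda_r\ge\gamma$ for some $r$, a condition also used in multimodal sampling [13]. Nothing is assumed about $\lambda_1,\dots,\lambda_{r-1}$ or about $\lambda_r-\lambda_{r-1}$. Put $\varepsilon=\exp(-\frac{\delta}{12}\sqrt{\gamma/\omega})$, where $\omega$ is a single-site interaction rate.

1. **A dimension-free bound for the two-level format.** With $r_1$ columns that are sparse plus rank $r$, the right side of (1) can be replaced by
$$\mathcal O\big(n^2r_1(e^{-\lambda_{r_1}t}+\varepsilon)\big).$$
The case $r=1$ is the format of (1). See Theorem 4.2.1.
2. **Accuracy at every lag time, from data.** For clusters of any order $k\ge 2$, we build from $N$ source samples a representation with entrywise error $\mathcal O(\varepsilon+\sqrt{\log d/N})$, uniformly in $t\ge0$. On a chain it has $\mathcal O(d\,\delta^{2k-1})$ parameters. Here $k,n,r$ are fixed. The term $e^{-\lambda_{r_1}t}$ is absent. See Theorem 4.3.1.
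3. **Lower bounds.** We show that low-rank matrices cannot achieve this accuracy at a fixed lag, that rank-one columns fail under metastability, and that $\sqrt\gamma$ is the best possible entrywise rate.

The main tool is a bound on correlations conditioned on an earlier state of the process. It holds up to diffusive times and needs no spectral assumption. Its proof uses complex time, as in the approach of Coulhon and Sikora to heat kernel bounds [3]. Diffusive localization for conservative particle systems was obtained by other means in [9].

### 1.2. Organization

Section 2 fixes notation and Section 3 describes the new construction. Section 4 contains the error bounds and Section 5 the lower bounds. Section 6 lists what remains open. The correlation estimate is proved in Appendix A.

## 2. Preliminaries

### 2.1. Reversible Markov process

The sites $[d]$ are the vertices of a graph with degrees at most $\Delta$ and graph distance $\operatorname{dist}$. For an integer $\delta\ge1$, let $D_\delta$ be the largest size of a ball of radius $\delta$. The setting of [11] is the graph joining $i$ and $j$ when $0<|i-j|\le\kappa$. There $D_\delta\le2\kappa\delta+1$, and our $\delta$ corresponds to their bandwidth $\kappa\delta$.

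Let $X_t$ be a Markov process on $\Omega=\mathcal X^d$, reversible with respect to a probability measure $\rho$, with semigroup $\mathcal P_t=e^{t\mathcal L}$. Write $\langle f\rangle=\int f\,d\rho$. In the models considered below, $L^2(\rho)$ has an orthonormal basis $w_0=1,w_1,\dots$ with
$$-\mathcal Lw_l=\lambda_lw_l,\qquad 0=\lambda_0\le\lambda_1\le\cdots.$$
If $l\ge\dim L^2(\rho)$, we set $\lambda_l=\infty$ and $e^{-\lambda_lt}=0$.

For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, and $\|\cdot\|_{\max}$ is the largest absolute entry.

### 2.2. Cluster basis

Each site $i$ carries real functions $\phi^i_1,\dots,\phi^i_n$ of $x_i$. Fix $k\ge2$ and put $m=2k$. The $k$-cluster basis $\{\psi_j\}$ lists all $(dn)^k$ ordered products of $k$ such functions, with repetitions retained as in [11]. The transition moment matrix is
$$M(i,j)=\langle\psi_i\,\mathcal P_t\psi_j\rangle .$$

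A *factor* is a function $\phi^i_b(y^\sigma_i)$ of a pair $y=(y^0,y^1)\in\Omega^2$, labelled by its site $i$, its order $b$ and its *side* $\sigma\in\{0,1\}$. A *monomial* is a formal product of at most $m$ factors. Thus $M(i,j)=\mathbb E_\rho F_{ij}(X_0,X_t)$ for the monomial $F_{ij}(y)=\psi_i(y^0)\psi_j(y^1)$.

## 3. Fast construction of transition moment matrix

The construction has four parameters: a bandwidth $\delta$, a relaxation time $s$, a rank $r$ and a shift $\tau$. It rests on two effects. During a short time $s$, distant clusters evolve almost independently. During a long time $s$, they forget everything except the slow modes. Section 4 chooses $s$ so that both effects occur.

### 3.1. Evaluation of replica moments

We draw a *source* $Z$ and then conditionally independent *replicas* $Y^{(1)},\dots,Y^{(m)}\in\Omega^2$.

- **Short lag, $t\le2s$.** Draw $Z\sim\rho$. A replica is $(X_s,X_{s+t})$ for a trajectory started at $Z$.
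- **Long lag, $t>2s$.** Let $Z=(Z^0,Z^1)$ be the endpoints of a stationary trajectory of length $t-2s$. A replica consists of the final states of two independent trajectories of length $s$, started at $Z^0$ and $Z^1$.

Bursts from a common source are also used to find slow coordinates in [2]. Each replica has the stationary law of $(X_0,X_t)$. For a long lag this follows from $\langle\mathcal P_sf\cdot\mathcal P_{t-2s}\mathcal P_sg\rangle=\langle f\,\mathcal P_tg\rangle$.

For a monomial $F(y)=A(y^0)B(y^1)$, put

$$
g_F:=\mathbb E[F(Y^{(1)})\mid Z]=\begin{cases}\mathcal P_s(A\,\mathcal P_tB)(Z),&t\le2s,\\ \mathcal P_sA(Z^0)\,\mathcal P_sB(Z^1),&t>2s.\end{cases} \tag{2}
$$

The *replica moments* are

$$
T(F_1,\dots,F_m):=\mathbb E\prod_{a=1}^mF_a(Y^{(a)})=\mathbb E\prod_{a=1}^mg_{F_a}. \tag{3}
$$

Let $\widehat T$ be the average of $\prod_aF_a(Y^{(a)})$ over $N\ge 2$ independent sources and their replicas. We extend $g$ linearly, and $T,\widehat T$ multilinearly, to formal linear combinations of monomials.

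Two factors are *linked* if their sites are within distance $\delta$. For a long lag we also require that they have the same side. Let $\mathcal F$ consist of the empty monomial $1$ and all monomials that are connected under this relation. The factors of a connected monomial can be ordered so that each one after the first is linked to an earlier one. Hence

$$
|\mathcal F|=\mathcal O_k\big(d\,n^mD_\delta^{m-1}\big). \tag{4}
$$

Splitting $F_{ij}$ into connected components and padding with $1$ gives $F_{ij}=F_1\cdots F_m$ with all $F_a\in\mathcal F$.

### 3.2. Low-rank interpolation

We express every $g_F$ approximately through $2r$ pivots. They are chosen by determinant-increasing exchanges, as in [5, 7].

> **Algorithm 1. Compression by replica interpolation.**
>
> 1. For $F,F'\in\mathcal F$ define, and evaluate only when needed,
> $$H(F,F')=\tfrac12\big[\widehat T(F,F',1,\dots,1)+\widehat T(F',F,1,\dots,1)\big]+\tau\mathbf 1_{F=F'}.$$
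> 2. Start from any $J\subset\mathcal F$ of size $2r$. While exchanging one element of $J$ more than doubles $\det H(J,J)$, make such an exchange. Report failure if $H(J,J)$ is not positive definite.
> 3. For $F\notin J$, compute $c(F)=H(J,J)^{-1}H(J,F)$ and put $\widetilde F=\sum_{F'\in J}c_{F'}(F)F'$. For $F\in J$, put $\widetilde F=F$.
> 4. Store these coefficients and the values of $\widehat T$ on $\mathcal F\times J^{m-1}$.

If $|\mathcal F|\le2r$, we simply take $J=\mathcal F$. The stored data define the matrix

$$
\widehat M(i,j)=\sum_{a=1}^m\widehat T\big(F_a,\widetilde F_1,\dots,\widetilde F_{a-1},\widetilde F_{a+1},\dots,\widetilde F_m\big)-(m-1)\,\widehat T\big(\widetilde F_1,\dots,\widetilde F_m\big), \tag{5}
$$

where $F_1,\dots,F_m$ are the padded components of $F_{ij}$. Formula (5) has the form of a tangent-space approximation to a Tucker tensor [12]. It cancels the interpolation error to first order, which is what preserves the rate $N^{-1/2}$.

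### 3.3. Complexity analysis

Constants in this subsection depend only on $k$.

- *Memory cost.* We store $\mathcal O(r^{m-1}|\mathcal F|)$ numbers. One entry of $\widehat M$ is recovered in $\mathcal O(r^m)$ operations.

- *Computational cost.* Each source requires a total simulated time of at most $t+3ms$. Step 4 costs $\mathcal O(Nr^{m-1}|\mathcal F|)$. Replacing $F'\in J$ by $F$ multiplies the determinant by
$$c_{F'}(F)^2+\big(H(F,F)-H(F,J)c(F)\big)\,\big(H(J,J)^{-1}\big)_{F'F'}.$$
So one exchange costs $\mathcal O((N+r^2)|\mathcal F|)$, including the new column of $H$. In Theorem 4.3.1 there are $\mathcal O(r\log N)$ exchanges. Given the basis values at the samples, the total is
$$\mathcal O\big(N|\mathcal F|\,(r^{m-1}+r\log N)\big). \tag{6}$$

## 4. Theoretical results

### 4.1. Local jump and diffusion processes

**Assumption 4.1.1 (Locality).** The process is of one of two types.

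- **(J)** $\mathcal X$ is finite, and site $i$ jumps to $\alpha$ at a rate $q_{i,\alpha}(x)$ that depends only on $x_i$ and its neighbors. The rates satisfy detailed balance and $\sum_\alpha q_{i,\alpha}\le q$. The measure $\rho$ need not have full support. Put $\omega=q\Delta$ and $\theta(z,z')=\mathbf 1_{z\ne z'}$.
- **(D)** $\mathcal X=[-L,L]$, and $dX_t=-\nabla V(X_t)\,dt+\sqrt{2/\beta}\,dW_t$ with normal reflection at the boundary, so that $\rho\propto e^{-\beta V}$. Here $V\in C^2(\Omega)$, each $\partial_iV$ depends only on $x_i$ and its neighbors, and $\sum_j\|\partial_i\partial_jV\|_\infty\le\omega$ for all $i$. Put $\theta(z,z')=|z-z'|/(2L)$.

**Assumption 4.1.2 (At most $r$ slow modes).** For some $r\ge1$, we have $0<\gamma\le\min\{\lambda_r,36\omega\}$.

**Assumption 4.1.3 (Bounded basis).** We have $|\phi^i_b|\le1$ and $\phi^i_1\equiv c_0>0$. Moreover, $|\phi^i_b(z)-\phi^i_b(z')|\le K\theta(z,z')$ for some $K\ge2$.

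In case (J) one can always take $K=2$. The boundedness assumption of [11] gives $(\phi^i_b)^2\le2\mathcal C_0$. It therefore implies Assumption 4.1.3 after a common rescaling, which does not change relative errors. So the hypotheses of (1) are a special case of ours, with $r=1$.

All three assumptions are in force in this section, and we fix

$$
s=\frac{\delta}{12\sqrt{\omega\gamma}},\qquad \varepsilon=e^{-\gamma s}=\exp\Big(-\frac\delta{12}\sqrt{\frac\gamma\omega}\Big). \tag{7}
$$

Let $\Pi$ be the orthogonal projection onto the span of $w_0,\dots,w_{r-1}$. Then

$$
\|\mathcal P_sf-\Pi\mathcal P_sf\|_{L^2(\rho)}\le\varepsilon\qquad\text{whenever }|f|\le1. \tag{8}
$$

### 4.2. Main results for the two-level format

Equilibrium correlations need not decay when $r>1$. Correlations conditioned on an earlier state do.

**Lemma 4.2.1 (Decay of conditional correlation).** *Let $A,B$ be products of basis functions at sites in $S$, and let $A',B'$ be such products at sites in $S'$. Suppose that there are at most $m$ factors in total and that $\operatorname{dist}(S,S')>\delta$. For $t_1,t_2\ge0$ with $u=t_1+t_2>0$,*

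$$
\Big\|\mathcal P_{t_1}\big(AA'\,\mathcal P_{t_2}(BB')\big)-\mathcal P_{t_1}(A\mathcal P_{t_2}B)\,\mathcal P_{t_1}(A'\mathcal P_{t_2}B')\Big\|_{L^1(\rho)}\le mK\exp\Big(-\min\Big\{\frac\delta2,\frac{\delta^2}{48\,\omega u}\Big\}\Big).
$$

*In particular, the left side is at most $mK\varepsilon$ when $u\le3s$.*

Appendix A contains the proof. We first apply the lemma to single columns.

**Lemma 4.2.2.** *Let $k=2$. For every $t\ge0$ and every $j$, there are a vector $P_j$ with at most $5dn^2D_\delta$ nonzero entries and a matrix $W_j\in\mathbb R^{dn\times dn}$ of rank at most $r$ such that*
$$\|M(:,j)-P_j-\operatorname{vec}(W_j)\|_{\max}\le9K\varepsilon .$$

*Proof.* Put $h=\mathcal P_{t+s}\psi_j$ if $t\le2s$, and $h=\mathcal P_{t-s}\psi_j$ otherwise. Then $|h|\le1$. For univariate basis functions $\phi,\phi'$, define
$$W_j(\phi,\phi')=\langle\Pi\mathcal P_s\phi\cdot\Pi\mathcal P_s\phi'\cdot h\rangle .$$
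This matrix has rank at most $r$.

Call the row $\psi_i=\phi\phi'$ *near* if its two sites are within $\delta$ of each other, or if one of them is within $\delta$ of a site of $\psi_j$. There are at most $n^2(dD_\delta+4dD_\delta)$ near rows. Let $P_j$ equal $M(:,j)-\operatorname{vec}(W_j)$ on these rows and zero elsewhere.

Consider any other row. If $t\le2s$, write $M(i,j)=\langle\mathcal P_s(\phi\phi'\,\mathcal P_t\psi_j)\rangle$. Apply Lemma 4.2.1 once to separate $\psi_j$ from $\phi\phi'$, and once to separate $\phi$ from $\phi'$. If $t>2s$, write $M(i,j)=\langle\mathcal P_s(\phi\phi')\,h\rangle$ and apply it once. In both cases
$$|M(i,j)-\langle\mathcal P_s\phi\cdot\mathcal P_s\phi'\cdot h\rangle|\le8K\varepsilon .$$
By (8) and Cauchy–Schwarz, inserting the two projections adds at most $2\varepsilon\le K\varepsilon$. ∎

For $r=1$ we have $W_j(\phi,\phi')=\langle\phi\rangle\langle\phi'\rangle\langle\psi_j\rangle$, so $P_j$ and $W_j$ are exactly the factors in [11, Lemma 6.2.4].

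The next lemma removes the inverse singular value. It applies the volume sampling argument of [4] to a shifted matrix.

**Lemma 4.2.3.** *Let $A\in\mathbb R^{\nu\times\nu}$ be positive semidefinite, $1\le r_1<\nu$ and $\zeta>0$. There is a set $J$ of size $r_1$ with the following property. If $U=(A(J,J)+\zeta I)^{-1}$ and $\|C-A(:,J)\|_{\max}\le\zeta$, then*
$$\|A-CUC^T\|_*\le2(r_1+1)\sum_{l>r_1}\sigma_l(A)+4r_1\nu\zeta .$$

*Proof.* Put $\Sigma=\sum_{l>r_1}\sigma_l(A)$ and $A_\zeta=A+\zeta I$. Let $S_J$ be the Schur complement of $A_\zeta(J,J)$ in $A_\zeta$. Let $e_l$ be the $l$-th elementary symmetric polynomial in the eigenvalues of $A_\zeta$. The diagonal entries of $S_J$ are ratios of principal minors, so
$$\sum_{|J|=r_1}\det A_\zeta(J,J)\operatorname{tr}S_J=(r_1+1)e_{r_1+1},\qquad\sum_{|J|=r_1}\det A_\zeta(J,J)=e_{r_1}.$$
Every set of $r_1+1$ indices contains one larger than $r_1$. Hence $e_{r_1+1}\le e_{r_1}(\Sigma+(\nu-r_1)\zeta)$, and some $J$ satisfies
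$$\operatorname{tr}S_J\le(r_1+1)\big(\Sigma+(\nu-r_1)\zeta\big).$$

Put $C_0=A(:,J)$ and $Q=A-C_0UC_0^T$. Write $A$ as the Gram matrix of vectors $a_i$. Then $Q\succeq0$ and
$$Q(i,i)=\min_c\Big\{\Big\|a_i-\sum_{l\in J}c_la_l\Big\|^2+\zeta\|c\|^2\Big\},$$
with minimizer $c=UA(J,i)$. It follows that $\zeta\|C_0U\|_F^2\le\operatorname{tr}Q$, and that $Q(i,i)\le\zeta$ for $i\in J$. For $i\notin J$ we have $Q(i,i)=S_J(i,i)-\zeta$. Therefore $\operatorname{tr}Q\le(r_1+1)\Sigma+r_1\nu\zeta$.

Finally, $E=C-C_0$ satisfies $\|E\|_F^2\le r_1\nu\zeta^2$, and
$$\|A-CUC^T\|_*\le\operatorname{tr}Q+2\|E\|_F\|C_0U\|_F+\frac{\|E\|_F^2}\zeta\le2\operatorname{tr}Q+\frac{2\|E\|_F^2}\zeta .$$
This gives the claim. ∎

**Theorem 4.2.1.** *Let Assumptions 4.1.1–4.1.3 hold with $k=2$. Let $t\ge0$, $\delta\ge1$ and $1\le r_1<(dn)^2$. There are a set $J$ of $r_1$ indices, a matrix $U\in\mathbb R^{r_1\times r_1}$, and a matrix $C$ with $\|C-M(:,J)\|_{\max}\le9K\varepsilon$ such that*

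$$
\frac{\|M-CUC^T\|_2}{\|M\|_2}\le\frac{\|M-CUC^T\|_*}{\|M\|_2}\le\frac{n^2}{c_0^4}\Big[2(r_1+1)\,e^{-\lambda_{r_1}t}+36K\,r_1\,e^{-\frac\delta{12}\sqrt{\gamma/\omega}}\Big]. \tag{9}
$$

*Each column of $C$ is the vectorization of a matrix with at most $5dn^2D_\delta$ nonzero entries plus a matrix of rank at most $r$.*

We compare this with (1).

1. The dimension and $\sigma_{r_1+1}(M)^{-1}$ do not appear in (9), and there is no threshold on $\delta$.
2. For $r=1$, the decay rate is of order $\sqrt{\lambda_1}$. In (1) it is typically of order $\lambda_1/d$.
3. For $r>1$, the gap $\lambda_1$ plays no role. The algorithm of [11] allows an inner rank larger than one. By (9), the number of slow modes is a sufficient inner rank for this format.

*Proof of Theorem 4.2.1.* Put $v_l(i)=\langle\psi_iw_l\rangle$, so that $M=\sum_le^{-\lambda_lt}v_lv_l^T$. The terms with $l\ge r_1$ form a positive semidefinite matrix of trace at most $(dn)^2e^{-\lambda_{r_1}t}$. The other terms have total rank at most $r_1$. Thus
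$$\sum_{l>r_1}\sigma_l(M)\le(dn)^2e^{-\lambda_{r_1}t}.$$
Apply Lemma 4.2.3 with $\zeta=9K\varepsilon$ and the columns from Lemma 4.2.2. The $d^2$ constant basis functions give a submatrix of $M$ with all entries $c_0^4$, so $\|M\|_2\ge c_0^4d^2$. Dividing gives (9). ∎

### 4.3. Main results for arbitrary lag time

We now analyze Algorithm 1. The first lemma makes precise the two effects described in Section 3.

**Lemma 4.3.1.** *For every $t\ge0$ the following hold.*

*(a) If $F_1,\dots,F_m$ are the padded components of $F_{ij}$, then $|M(i,j)-T(F_1,\dots,F_m)|\le m^2K\varepsilon$.*

*(b) All the random variables $g_F$, $F\in\mathcal F$, lie within $L^2$ distance $\varepsilon$ of a single subspace of dimension at most $2r$.*

*Proof.* We have $M(i,j)=\mathbb Eg_{F_{ij}}$, and $|g_F|\le1$ for every monomial $F$.

For a short lag, distinct components are more than $\delta$ apart, and $s+t\le3s$. By (2) and Lemma 4.2.1, splitting off one component costs at most $mK\varepsilon$ in $L^1$. Fewer than $m$ splittings are needed, which proves (a). Statement (b) follows from (8) with $f=A\,\mathcal P_tB$.

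For a long lag, the two sides factor exactly by (2), and both $Z^0$ and $Z^1$ have law $\rho$. Splitting the components on each side, with $t_2=0$, proves (a). Each $F\in\mathcal F$ involves at most one side. So (8) gives (b) for the span of $w_l(Z^0)$ and $w_l(Z^1)$, $l<r$. ∎

The second lemma shows that the exchanges find good pivots without knowledge of this subspace.

**Lemma 4.3.2.** *Suppose that $|\widehat T-T|\le\eta$ on $\mathcal F^m$, and let $\tau=(4r+2)(\eta+\varepsilon^2)$. Then Algorithm 1 succeeds after at most $2r\log_2(3+2/\tau)$ exchanges. For each $F\in\mathcal F$, the coefficients of $\widetilde F$ have $\ell^1$ norm at most $3r$, and*
$$\mathbb E(g_F-g_{\widetilde F})^2\le60r^2(\eta+\varepsilon^2).$$

*Proof.* Let $G(F,F')=\mathbb Eg_Fg_{F'}$. The entries of $H-\tau I-G$ are at most $\eta$ in absolute value, and $(2r+1)\eta\le\tau/2$. So for every $S\subset\mathcal F$ with $|S|\le2r+1$,

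$$
G(S,S)+\tfrac\tau2I\preceq H(S,S)\preceq G(S,S)+\tfrac{3\tau}2I. \tag{10}
$$

Thus $H(J,J)$ is positive definite. By (10) and Hadamard's inequality, its determinant lies between $(\tau/2)^{2r}$ and $(1+3\tau/2)^{2r}$. This bounds the number of exchanges.

The other claims are trivial for $F\in J$. For $F\notin J$, put $S=J\cup\{F\}$ and $B=H(S,S)^{-1}$. Cramer's rule and the stopping criterion give $B(F',F')\le2B(F,F)$ for all $F'\in J$. The vector $y=B(:,F)/B(F,F)$ equals $1$ at $F$ and $-c(F)$ on $J$. Since $B$ is positive definite,
$$|c_{F'}(F)|\le\sqrt{B(F',F')/B(F,F)}\le\sqrt2 .$$
Hence $\|c(F)\|_1\le2\sqrt2\,r\le3r$.

The $2r+1$ variables indexed by $S$ have linearly dependent projections onto the subspace of Lemma 4.3.1(b). Therefore $\lambda_{\min}(G(S,S))\le(2r+1)\varepsilon^2\le\tau/2$. By (10), $\lambda_{\min}(H(S,S))\le2\tau$, and so
$$(4r+1)B(F,F)\ge\operatorname{tr}B\ge\frac1{2\tau}.$$
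We conclude that
$$\mathbb E(g_F-g_{\widetilde F})^2=y^TG(S,S)y\le y^TH(S,S)y=\frac1{B(F,F)}\le2(4r+1)\tau\le60r^2(\eta+\varepsilon^2).\qquad∎$$

**Theorem 4.3.1.** *Let Assumptions 4.1.1–4.1.3 hold. Let $k\ge2$, $t\ge0$, $\delta\ge1$ and $0<p<1$. Run Algorithm 1 with $s$ from (7) and*
$$\eta=\sqrt{\frac{2\log(2|\mathcal F|^{2k}/p)}N},\qquad\tau=(4r+2)(\eta+\varepsilon^2).$$
*With probability at least $1-p$, it succeeds at the cost (6), stores $\mathcal O_k\big(d\,n^{2k}(rD_\delta)^{2k-1}\big)$ numbers, and satisfies*

$$
\|M-\widehat M\|_{\max}\le4k^2K\,\varepsilon+16k^2(3r)^{2k}\,(\varepsilon^2+\eta),\qquad\varepsilon=e^{-\frac\delta{12}\sqrt{\gamma/\omega}}. \tag{11}
$$

*If the exact moments $T$ are used in place of $\widehat T$, then (11) holds deterministically with $\eta=0$.*

To interpret the bound, consider a chain with $k,n,r,K,c_0,\omega,\gamma$ fixed, and a tolerance $\epsilon_0\le 1/2$.

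1. Since $\|M\|_2\ge c_0^{2k}d^k$, the relative spectral error is at most $(n/c_0^2)^k$ times the right side of (11).
2. Entrywise and relative error $\epsilon_0$ are reached with $\delta=\mathcal O(\log(1/\epsilon_0))$ and $N=\mathcal O(\epsilon_0^{-2}\log(d/p))$. For two-cluster bases the storage is $\mathcal O(d\log^3(1/\epsilon_0))$, whatever $t$ and $\lambda_1$ are.
3. With exact moments, even the absolute error $\|M-\widehat M\|_2\le\epsilon_0$ requires only $\mathcal O(d\log^{2k-1}(d/\epsilon_0))$ stored numbers.

*Proof of Theorem 4.3.1.* Each entry of $\widehat T$ is an average of $N$ independent variables in $[-1,1]$. By Hoeffding's inequality and a union bound, $|\widehat T-T|\le\eta$ on all of $\mathcal F^m$ with probability at least $1-p$. We argue deterministically on this event, so the dependence of the pivots on the data causes no difficulty. Since $\tau\ge\eta\ge N^{-1/2}$, the cost and storage follow from Lemma 4.3.2, Section 3.3 and (4).

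Fix $(i,j)$. Let $M^\circ$ be the right side of (5) with $T$ in place of $\widehat T$, keeping the same coefficients. By multilinearity and Lemma 4.3.2,

$$
|\widehat M(i,j)-M^\circ|\le(2m-1)(3r)^m\eta. \tag{12}
$$

Write $g_a=g_{F_a}$, $\tilde g_a=g_{\widetilde F_a}$ and $e_a=g_a-\tilde g_a$. Then $|g_a|\le1$ and $|\tilde g_a|\le3r$. By (3),
$$M^\circ=\mathbb E\Big[\prod_l\tilde g_l+\sum_ae_a\prod_{l\ne a}\tilde g_l\Big].$$
Telescoping twice gives the identity
$$\prod_lg_l-\prod_l\tilde g_l-\sum_ae_a\prod_{l\ne a}\tilde g_l=\sum_{a<b}e_ae_b\prod_{l<b,\ l\ne a}\tilde g_l\prod_{l>b}g_l .$$
By Cauchy–Schwarz and Lemma 4.3.2, $\mathbb E|e_ae_b|\le7(3r)^2(\eta+\varepsilon^2)$. Hence

$$
|T(F_1,\dots,F_m)-M^\circ|\le\tfrac72m(m-1)(3r)^m(\eta+\varepsilon^2). \tag{13}
$$

The right sides of (12) and (13) sum to at most $4m^2(3r)^m(\eta+\varepsilon^2)$. Adding the bound of Lemma 4.3.1(a) and using $m=2k$ proves (11). For exact moments, the same error estimate applies with $\eta=0$. ∎

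**Remark (Mean-field measure).** Suppose that $M$ is formed with a product initial law $\mu$ in place of $\rho$, and that $\delta\ge15\omega t$. Link factors regardless of their sides. Repeated use of Lemma A.1.2 gives
$$\Big|M(i,j)-\prod_a\mathbb E_\mu F_a(X_0,X_t)\Big|\le m^2Ke^{-\delta/2}.$$
Storing the $|\mathcal F|$ sample means therefore gives entrywise error at most $m^2Ke^{-\delta/2}+m\eta$, with probability at least $1-p$. No spectral assumption is needed here, but the bandwidth grows with $t$.

## 5. Lower bounds

The three examples below are jump processes on a nearest-neighbor chain, with $\mathcal X=\{\pm1\}$, $\phi^i_1=1$, $\phi^i_2=x_i$ and $k=2$. Let $\Gamma(\phi,\phi')=\langle\phi\phi'\rangle$ be the matricized column of $M$ that belongs to the constant function. We use one elementary fact. If $A$ is a square matrix of order $r+1$ and $W$ has rank at most $r$, then

$$
\|A-W\|_{\max}\ge\frac{\sigma_{\min}(A)}{r+1}. \tag{14}
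$$

### 5.1. Global low rank

**Proposition 5.1.1.** *Let the spins flip independently at rate $1/2$. Every matrix $W$ of rank $r_1<\binom d2$ satisfies*
$$\|M-W\|_2\ge2e^{-2t},\qquad\|M-W\|_{\max}\ge\frac{e^{-2t}}{r_1+1}.$$

*Proof.* The distinct basis functions are orthonormal eigenfunctions, so $M$ is block diagonal after a permutation. Each $x_ax_b$ with $a<b$ occurs twice, and gives a $2\times2$ block with all entries $e^{-2t}$. Thus $2e^{-2t}$ is an eigenvalue of multiplicity at least $\binom d2$, which proves the first bound. Also, $M$ contains $e^{-2t}I$ of order $r_1+1$ as a submatrix, and (14) gives the second. ∎

At a fixed lag, no factorization $CUC^T$ of moderate rank can therefore match Theorem 4.3.1.

### 5.2. A metastable chain

Let $d=2h+1$ with $h\ge1$, and fix $x_0=+1$ and $x_{d+1}=-1$. Site $i$ may flip only when $(x_{i-1},x_{i+1})=(+1,-1)$. The rates of the flips $(-\to+,\ +\to-)$ are $(1,4)$ for $i\le h$, $(1,1)$ for $i=h+1$, and $(4,1)$ for $i\ge h+2$.

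Let $x^{(j)}$ be the configuration in which exactly the first $j$ spins are positive. On these configurations the process is a birth–death chain, reversible for $\rho(x^{(j)})\propto4^{-\min(j,d-j)}$.

**Proposition 5.2.1.** *In this model $\lambda_1\le2^{2-d}$ and $\lambda_2\ge1$. Every column of $M$ is $\mathcal O(d\delta)$-sparse plus rank two, up to an entrywise error $18e^{-\delta/34}$. In contrast, if $P$ has $o(d^2)$ nonzero entries and $W$ has rank at most one, then $\|\Gamma-P-W\|_{\max}\ge\frac12-o(1)$ as $d\to\infty$.*

*Proof.* The function equal to $-1$ for $j\le h$ and $+1$ otherwise has variance $1$. Its Dirichlet energy is $4\rho(x^{(h)})\le2^{2-d}$, which bounds $\lambda_1$.

Deleting the central edge decreases the Dirichlet form. It leaves two birth–death chains with constant rates $1$ and $4$, whose nonzero eigenvalues are $5-4\cos\frac{\pi l}{h+1}\ge1$, $1\le l\le h$. By the min–max principle, $\lambda_2\ge1$. Lemma 4.2.2 now applies with $r=2$, $\gamma=1$, $\omega=8$ and $K=2$.

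With probability $1-o(1)$, all spins in $[d/4,3d/4]$ agree, and their common sign is asymptotically uniform. So the $2\times2$ block of $\Gamma$ at any pair of such sites is $I+o(1)$, uniformly over the pairs. The matrix $P$ vanishes on one of these blocks. Apply (14) to that block. ∎

### 5.3. Optimality of the decay rate

**Proposition 5.3.1.** *Fix $0<\gamma\le1/8$ and integers $r,\ell\ge1$. For all large $d$, there is a process with $\omega=2$ and $\lambda_1\ge\gamma$ such that*
$$\|\Gamma-P-W\|_{\max}\ge\frac{e^{-12\ell\sqrt\gamma}}{2(r+1)}$$
*for every $P$ with at most $d\ell$ nonzero entries and every $W$ of rank at most $r$.*

*Proof.* Take the rate-one heat-bath dynamics of the Ising chain with free boundary, no field, and $a=\tanh\beta=1-\sqrt{2\gamma}$. Then $\langle x_ix_j\rangle=a^{|i-j|}$.

The two flip rates at a site sum to $1$, and the total influence of the neighbors on either rate is at most $\tanh2\beta$. By [14, Theorems I.3.9 and I.4.1], $\mathcal P_t$ contracts the sum of the single-site oscillations of any function by the factor $e^{-(1-\tanh2\beta)t}$. Applying this to $w_1$ gives
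$$\lambda_1\ge1-\tanh2\beta=\frac{(1-a)^2}{1+a^2}\ge\gamma .$$

Restrict $\Gamma$, $P$ and $W$ to the rows and columns of the functions $x_i$. There are at least $2d\ell$ pairs $(i,j)$ with $i\le\lceil d/2\rceil$ and $1\le j-i\le4\ell$. At least $d\ell$ of them avoid the support of $P$. Draw $r+1$ of these pairs $(i_b,j_b)$ independently and uniformly.

Each coordinate takes any given value with probability at most $4/d$. So for $b\ne b'$, the pair $(i_b,j_{b'})$ takes any given value with probability at most $16/d^2$. With probability tending to one, all these cross pairs avoid the support of $P$ and satisfy $|i_b-j_{b'}|>\sqrt d$.

On the resulting submatrix, $P$ vanishes. The matrix $\Gamma$ has diagonal entries at least $a^{4\ell}$ there, and off-diagonal entries $o(1)$. Its least singular value is thus at least $a^{4\ell}/2$ for large $d$. Since $a\ge1/2$, we have $a^{4\ell}\ge e^{-8\ell(1-a)}\ge e^{-12\ell\sqrt\gamma}$. Apply (14). ∎

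Lemma 4.2.2 uses $\ell=\mathcal O(\delta)$ on this chain. Its exponent $\sqrt\gamma\,\delta$ is therefore optimal up to a constant factor, for every fixed rank and every choice of sparsity pattern.

## 6. Conclusion

A bounded number of slow modes is enough to compress the transition moment matrix of a reversible local process. The slow modes determine the rank, and the first fast mode determines the bandwidth through its inverse square root. This gives a dimension-free version of the theorem of [11], and a representation computed from data that is accurate at all lag times.

Some questions remain open. Algorithm 1 assumes equilibrium sources, exact simulation, and a known pair $(r,\gamma)$. The power of $r$ in (11) has not been optimized, and the optimality of the decay rate is established only for the entrywise error. For mean-field measures our bandwidth is not uniform in time. Finally, we control the compression of $M$, but not the Galerkin projection error studied in [10] or the stopped operators used for committor functions.

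## Appendix A. Detailed proof of Lemma 4.2.1

### A.1. Supportive results

We realize the process using independent noises, one for each site. In case (J), site $i$ has a Poisson clock of rate $q$ with independent uniform marks. At a ring, the mark is used to jump to $\alpha$ with probability $q_{i,\alpha}(x)/q$. In case (D), the noise at site $i$ is its Brownian motion, and the reflected equation has a unique strong solution [16]. The first two lemmas are versions of the classical finite speed of propagation estimate; see [14].

**Lemma A.1.1.** *Let two copies $X,X'$ share their initial values and noises on $\Lambda\subset[d]$, and have independent noises elsewhere. If $\operatorname{dist}(i,\Lambda^c)\ge h$, then*
$$\mathbb E\,\theta\big(X_u(i),X'_u(i)\big)\le\frac{(\omega u)^h}{h!}.$$

*Proof.* Put $\Lambda_h=\{i:\operatorname{dist}(i,\Lambda^c)\ge h\}$. A site of $\Lambda_{h+1}$ belongs to $\Lambda$, and it lies in $\Lambda_h$ together with its neighbors.

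In case (J), let $a_h(u)$ be the maximum over $i\in\Lambda_h$ of the probability that the copies have disagreed at $i$ by time $u$. The first disagreement at $i\in\Lambda_{h+1}$ requires its clock to ring while a neighbor already disagrees. The expected number of such rings is at most $q\Delta\int_0^ua_h$.

In case (D), let $a_h(u)=\max_{i\in\Lambda_h}\mathbb E\,\theta(X_u(i),X'_u(i))$. At a site of $\Lambda$ the Brownian terms cancel, and reflection cannot increase the distance between the copies. Therefore
$$|X_u(i)-X'_u(i)|\le\int_0^u\sum_j\|\partial_i\partial_jV\|_\infty\,|X_z(j)-X'_z(j)|\,dz,$$
where only $i$ and its neighbors contribute to the sum.

In both cases $a_0\le1$ and $a_{h+1}(u)\le\omega\int_0^ua_h$. Induction on $h$ finishes the proof. ∎

**Lemma A.1.2.** *Let $A,B,A',B'$ be as in Lemma 4.2.1. Let $X_0$ have a product law, possibly a point mass. If $0\le u'\le u\le u_0:=\delta/(2e^2\omega)$, then*
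$$\big|\operatorname{Cov}\big(A(X_{u'})B(X_u),\ A'(X_{u'})B'(X_u)\big)\big|\le mKe^{-\delta/2}.$$

*Proof.* Put $h=\lfloor\delta/2\rfloor+1$. The neighborhoods $\Lambda$ of $S$ and $\Lambda'$ of $S'$, each of radius $h-1$, are disjoint. Let $X'$ use the initial values and noises of $X$ on $\Lambda$, and fresh copies elsewhere. Define $X''$ in the same way from $\Lambda'$, with further fresh copies. Then $X'$ and $X''$ are independent, and both have the law of $X$.

Denote the two functionals by $\Phi$ and $\Phi'$. Both are bounded by $1$, so the absolute value of their covariance is at most
$$\mathbb E|\Phi(X)-\Phi(X')|+\mathbb E|\Phi'(X)-\Phi'(X'')|.$$
Replace the factors one at a time and use Lemma A.1.1. The sum is at most
$$mK\frac{(\omega u)^h}{h!}\le mK\Big(\frac{e\omega u}h\Big)^h\le mKe^{-h}\le mKe^{-\delta/2}.\qquad∎$$

The last lemma is an instance of the two-constants theorem of potential theory [15].

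**Lemma A.1.3.** *Let $f$ be analytic on $\{\operatorname{Re}z>0\}$ with $|f|\le1$. Suppose that $|f|\le e^{-b}$ on $(0,u_0]$, where $b>0$. Then $|f(u)|\le\exp\big(-\frac{2bu_0}{\pi u}\big)$ for all $u>u_0$.*

*Proof.* If $\operatorname{Re}z>0$, then $z^2+u_0^2\notin(-\infty,u_0^2]$. So $g(z)=f\big(\sqrt{z^2+u_0^2}\big)$, with the principal root, is analytic and bounded by $1$ on the right half-plane. It extends continuously to the points $iy$ with $|y|<u_0$, where $|g|\le e^{-b}$.

The subharmonic function $\log|g|$ is bounded above by the Poisson integral of these boundary bounds. For $x>0$ this gives
$$\log|g(x)|\le-\frac b\pi\int_{-u_0}^{u_0}\frac{x\,dy}{x^2+y^2}=-\frac{2b}\pi\arctan\frac{u_0}x .$$
Take $x=\sqrt{u^2-u_0^2}$. Then $g(x)=f(u)$, and $\arctan(u_0/x)=\arcsin(u_0/u)\ge u_0/u$. ∎

### A.2. Final proof of Lemma 4.2.1

By reversibility and the spectral theorem, $z\mapsto\mathcal P_z$ is an analytic family of contractions of the complex space $L^2(\rho)$ for $\operatorname{Re}z>0$. Put $z_1=zt_1/u$ and $z_2=zt_2/u$, and define
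$$\Psi(z)=\mathcal P_{z_1}\big(AA'\,\mathcal P_{z_2}(BB')\big)-\mathcal P_{z_1}(A\mathcal P_{z_2}B)\,\mathcal P_{z_1}(A'\mathcal P_{z_2}B'),$$
with $\mathcal P_0=I$. Multiplication by $A$ or $A'$ is a contraction of $L^2(\rho)$. The pointwise product is a bilinear map $L^2\times L^2\to L^1$ of norm one. Hence $\Psi$ is analytic with values in $L^1(\rho)$, and $\|\Psi(z)\|_{L^1}\le2$.

For real $z>0$, the Markov property gives
$$\Psi(z)(x)=\operatorname{Cov}\big(A(X_{z_1})B(X_z),\ A'(X_{z_1})B'(X_z)\ \big|\ X_0=x\big).$$
Consider the scalar function
$$f(z)=\frac{\langle\operatorname{sgn}(\Psi(u))\,\Psi(z)\rangle}{mK}.$$
It is analytic and bounded by $1$, and $mKf(u)=\|\Psi(u)\|_{L^1}$. By Lemma A.1.2, $|f|\le e^{-\delta/2}$ on $(0,u_0]$. This proves the lemma for $u\le u_0$.

For $u>u_0$, Lemma A.1.3 with $b=\delta/2$ gives
$$f(u)\le\exp\Big(-\frac{\delta^2}{2\pi e^2\omega u}\Big)\le\exp\Big(-\frac{\delta^2}{48\,\omega u}\Big).$$

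Finally, suppose that $u\le3s$. By (7), $\delta^2/(48\omega u)\ge\delta^2/(144\omega s)=\gamma s$. Since $\gamma\le36\omega$, we also have $\delta/2\ge\gamma s$. The bound is therefore at most $mK\varepsilon$. ∎
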